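# The Exact Sample Complexity of Self-Supervised Image Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reconstruction networks can be trained from noisy or undersampled measurements alone. We determine how many training examples this takes, for arbitrary networks and arbitrary image distributions. For Gaussian denoising of images with $n$ pixels, we find the asymptotically exact worst-case number of examples needed to compete with the best of $M$ networks, for every mixture of training noise levels. Noise2noise pairs need as many examples as clean images. Single noisy images need more by an explicit factor, which grows like $2\sqrt{\pi\log(1/\varepsilon)}$ as the excess risk $\varepsilon$ tends to zero. For an individual model of any size, self-supervision costs at most a factor of order $\sqrt n\log n$, and some models incur this cost even with noise2noise pairs. For compressive sensing, one k-space column beyond the test budget gives the same worst-case sample complexity as full sampling, including the leading constant. Without that column, no number of examples suffices.

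## 1 Introduction

Networks for image reconstruction are usually fitted to clean target images. In microscopy, low-light photography and magnetic resonance imaging (MRI), such targets may be unavailable. Self-supervised methods replace them with a second noisy image [Leh+18], with held-out frequencies [Yam+20; MC23], or with a loss computed from a single noisy image (see [TD26]).

Klug, Atik and Heckel [KAH23] asked how many additional examples this replacement costs. They proved an upper bound for a linear noise2noise denoiser on a subspace model, and they measured the cost for neural networks in denoising and MRI. This leaves open whether the cost is caused by the data or by the training method. Deciding that requires matching upper and lower bounds over all methods.

This paper gives such bounds for both problems, with no smoothness assumption on the networks and no model for the images.

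- **Exact sample complexity of self-supervised denoising.** Competing with $M$ networks up to excess risk $\varepsilon$ takes $(1+o(1))\log M/(\sqrt{n/2}\,J(\varepsilon))$ examples in the worst case. Here $J$ is an explicit function of the training noise levels (Theorem 1). The formula covers clean images, noisy pairs, single noisy images and all mixtures of them.

- **Cost of self-supervision for a fixed model.** Every model that can be learned from $N$ clean images can be learned from $O(N\sqrt n\log n)$ single noisy images, up to an arbitrarily small constant loss in accuracy. The factor $\sqrt n\log n$ is optimal, even for noise2noise (Theorem 2).

- **Exact sample complexity of self-supervised compressive sensing.** The worst-case sample complexity is $(1+o(1))\log M/\psi(\varepsilon)$, with the same explicit $\psi$ for every training mask size larger than the test mask size. For all other sizes it is infinite (Theorem 3).

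In both problems, training measurements that are only slightly better than the test measurements give the same worst-case guarantee as ground truth.

**Related work.** The closest work is [KAH23]. Tachella and Davies [TD26] survey the field and examine the gap to supervised training, mainly by experiment. Daras et al. [DCD25] study datasets of mixed quality and prove bounds for finite Gaussian mixtures. Empirical Bayes theory gives sharp or nearly sharp denoising rates in fixed dimension [SG20; CW26]. Van Rooyen and Williamson [RW15] bound the cost of invertible corruptions. Competing with the best of $M$ predictors is the aggregation problem of [Tsy03]. To our knowledge, none of these works determines the cost of self-supervision for general models in high dimension.

The proofs use several established ideas. The upper bounds combine a chain-rule argument [YB99; XR22] with minimax duality, as in [HMK22], and with the I-MMSE identity [GSV05]. The width of MMSE transitions was studied in [Dyt+16]. Enumerating the possible outputs of a learner is a known reduction [Hop+22]. The lower bounds use wiretap binning [Wyn75], random constellations near capacity [IZF13], soft covering [Hay06; Cuf13] and secret sharing [BL88].

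## 2 Background on sample complexity and information

An image $x$ is drawn from an unknown distribution $\pi$ on a known set $\mathcal X$, contained in a compact convex set $\mathcal K$. A *network* is any measurable map $f$ from a measurement $y$ of $x$ to $\mathcal K$. Its risk is
$$R_\pi(f)=\kappa^{-1}\,\mathbb E\|f(y)-x\|^2,$$
where $\kappa$ is a normalization given below. A *model* $\mathcal F$ is a set of networks. An architecture with $D$ parameters of $b$ bits each is a model with $\log|\mathcal F|\le Db\log 2$. All logarithms are natural.

A training method receives examples $z_1,\dots,z_N$, measured from independent images. It returns a network $\hat f$, which need not belong to $\mathcal F$. The measurement process is known. By convexity of the loss, randomization does not help.

Let $N(\mathcal F,\varepsilon)$ be the least $N$ for which some method satisfies
$$\mathbb E R_\pi(\hat f)\le\inf_{f\in\mathcal F}R_\pi(f)+\varepsilon\quad\text{for all }\pi\text{ on }\mathcal X.$$
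Let $N^*(M,\varepsilon)$ be its supremum over all admissible $\mathcal X$ and all models with at most $M$ networks.

For a finite-valued random variable $K$ distributed jointly with $x$, define its *gain* as
$$G=\kappa^{-1}\big[\operatorname{mmse}(x\mid y)-\operatorname{mmse}(x\mid y,K)\big],$$
where $\operatorname{mmse}(x\mid y)=\mathbb E\|x-\mathbb E[x\mid y]\|^2$. The measurements $y$ and $z$ depend on $K$ only through $x$. Few examples suffice if every variable with a large gain is visible in a training example.

**Proposition 1.** *Suppose that the laws of $y$, and those of $z$, given $x\in\mathcal X$ are dominated by a $\sigma$-finite measure. Let $j$ be convex and strictly increasing, with $I(K;z)\ge j(G)$ for every joint law of $(K,x)$. If $j(\varepsilon)>0$, then $N(\mathcal F,\varepsilon)\le\log|\mathcal F|/j(\varepsilon)$.*

For lower bounds we use the soft covering lemma [Hay06; Cuf13].

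**Proposition 2.** *Let $\theta_1,\dots,\theta_M$ be i.i.d., let $K$ be an independent uniform index, and generate $O$ from $\theta_K$ through a channel with $P_{O|\theta}\ll P_O$. Let $\iota=\log(dP_{O|\theta}/dP_O)$, evaluated at $(\theta_K,O)$. For every $t$, the total variation distance between the law of $((\theta_k)_k,O)$ and the product of its two marginals is at most*
$$\mathbb P(\iota>\log M-t)+\tfrac12e^{-t/2}.$$

We also use the elementary facts $\mathbb E\iota=I(\theta_K;O)$ and $\mathbb P(\iota<-t)\le e^{-t}$. Appendix A proves both propositions.

### 2.1 Denoising

Here $\mathcal X=\mathcal K=[-B,B]^n$, and every $B$ is admissible. The test measurement is $y=x+\sigma g$ with $g\sim\mathcal N(0,I)$. We take $\kappa=n\sigma^2$, so returning $y$ has risk one.

A training example of *quality* $\lambda\in(-\sqrt{n/2},\infty]$ consists of $\lambda$ and
$$x+\sigma\gamma_\lambda^{-1/2}g,\qquad \gamma_\lambda=1+\lambda\sqrt{2/n}.$$
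Qualities are drawn independently from a known distribution $\nu_n$, independently of the images. The three standard cases are as follows.

- Supervised training has $\lambda=\infty$.
- A single noisy image has $\lambda=0$.
- A noise2noise pair $(x+\sigma g,\,x+\sigma_eg')$ has $\lambda=\sqrt{n/2}\,\sigma^2/\sigma_e^2$, because its precision-weighted average is sufficient for $x$.

### 2.2 Compressive sensing

Here $x=(x_1,\dots,x_n)$ lists the k-space columns of the image. Each column lies in the unit ball of a Euclidean space, which allows complex and multi-coil data. The set $\mathcal K$ is the product of these balls. Every finite $\mathcal X\subset\mathcal K$ is admissible, so the precision is finite but arbitrary.

A test measurement reveals a uniformly random set of $m$ columns, where $1\le m<n$. A training example reveals a uniformly random set of $m'$ columns, and supervised training is the case $m'=n$. We take $\kappa=n-m$. By Parseval's identity, the risk is the squared image error per missing column.

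## 3 Exact sample complexity of self-supervised denoising

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For a distribution $\nu$ on $[-\infty,\infty]$, put
$$w(u)=\int\Phi(\lambda-u)\,\nu(d\lambda),\qquad J_\nu(\varepsilon)=\min\Big\{\int_Aw:\ A\text{ an interval},\ \int_A\phi=\varepsilon\Big\}.$$

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. Let $n\to\infty$ and $\log M/\sqrt n\to\infty$. Suppose that $\nu_n\to\nu$ weakly on $[-\infty,\infty]$, where $\nu$ is not concentrated at $-\infty$. Then*
$$N^*(M,\varepsilon)=(1+o(1))\,\frac{\log M}{\sqrt{n/2}\;J_\nu(\varepsilon)}.$$
*The upper bound holds uniformly in $M$, without the growth condition.*

The proof is in Appendix B. The realized noise energy of an image fluctuates, so an example of quality $\lambda$ behaves as if its quality were drawn from $\mathcal N(\lambda,1)$. In the hardest problems, knowing the best network helps only when this effective quality lies in an interval $A$. The test image lands in $A$ with probability $\int_A\phi$. A training example reveals $\sqrt{n/2}$ nats for each unit of length of $A$ below its own effective quality. On average this is $\sqrt{n/2}\int_Aw$ nats, and $\log M$ nats must be collected.

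**Clean images and noisy pairs.** For $\nu=\delta_\infty$, the optimal interval is symmetric and
$$J_{\rm sup}(\varepsilon)=2\Phi^{-1}\big(\tfrac{1+\varepsilon}2\big).$$
Noise2noise has the same limit whenever $\sigma_e=o(\sigma n^{1/4})$. Thus a target much noisier than the input is as valuable as a clean target in the worst case. The transition to the single-image regime occurs at $\sigma_e\asymp\sigma n^{1/4}$, and the theorem describes all of it.

**Single noisy images.** For $\nu=\delta_0$, the ratio $w/\phi$ is decreasing. The optimal interval is therefore $[q,\infty)$ with $q=\Phi^{-1}(1-\varepsilon)$, and
$$\frac{N^*_{\rm single}}{N^*_{\rm sup}}\longrightarrow\frac{2\Phi^{-1}\big(\frac{1+\varepsilon}2\big)}{\phi(q)-q\varepsilon}.$$

| Excess risk $\varepsilon$ | 0.5 | 0.1 | 0.01 | 0.001 |
|---|---|---|---|---|
| Single noisy images per clean image | 3.4 | 5.3 | 7.4 | 9.1 |

As $\varepsilon\to0$, this limit is asymptotic to $2\sqrt{\pi\log(1/\varepsilon)}$. Moreover, $J_{\delta_\lambda}(\varepsilon)\to0$ as $\lambda\to-\infty$. The cost is therefore unbounded once the training noise variance exceeds the test noise variance by a relative amount much larger than $n^{-1/2}$.

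**Datasets of mixed quality.** As a minimum of linear functionals, $J_\nu$ is concave in $\nu$. A mixed dataset is thus worth at least the sum of its parts. With $\varepsilon=0.1$, 10% clean images and 90% single noisy images, $J_\nu\approx0.10$, while the weighted average of the separate values is about $0.068$. A similar effect was observed for diffusion models in [DCD25].

## 4 The cost of self-supervised denoising for a fixed model

Theorem 1 compares the hardest models of a given size. A particular model may be much easier to learn than its size suggests. We now compare the types of training data on the same model, which may be infinite.

**Theorem 2.**

*(a) For every $\delta\in(0,1)$ there are $C_\delta$ and $n_\delta$ such that, for all $n\ge n_\delta$, $B\ge\sigma$, $\varepsilon>0$ and every model $\mathcal F$,*
$$N_{\rm single}(\mathcal F,\varepsilon+\delta)\le C_\delta\sqrt n\,\log(nB/\sigma)\,N_{\rm sup}(\mathcal F,\varepsilon).$$

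*(b) Fix $\sigma_e/\sigma>0$ and let $B=\sigma n^5$. There are $c,C>0$ and models $\mathcal F_n$ such that, for every $\varepsilon\in(0,\frac12)$ and all sufficiently large $n$ divisible by $8$,*
$$N_{\rm sup}(\mathcal F_n,\varepsilon)\le C\varepsilon^{-2}\log(1/\varepsilon),\qquad N_{\rm noise2noise}(\mathcal F_n,\tfrac14)\ge c\sqrt n\log n.$$

The proof is in Appendix C. A pair is at least as informative as a single noisy image, so both parts apply to both types of data. At constant accuracy and polynomial dynamic range, the largest possible cost of self-supervision is therefore of order $\sqrt n\log n$.

Part (b) uses a weak signal in an unknown subspace, similar to the model of [KAH23]. One clean image identifies the subspace among $e^{\Theta(n\log n)}$ candidates. A noisy pair reveals only $O(\sqrt n)$ nats about it.

## 5 Exact sample complexity of self-supervised compressive sensing

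For $a\in[0,1]$, define
$$\psi(a)=\frac{1+\sqrt a}{2}\log(1+\sqrt a)+\frac{1-\sqrt a}{2}\log(1-\sqrt a)=\sum_{i\ge1}\frac{a^i}{2i(2i-1)}.$$

**Theorem 3.** *Fix $1\le m<n$ and $\varepsilon\in(0,1)$. If $m<m'\le n$, then*
$$N^*(M,\varepsilon)\le\frac{\log M}{\psi(\varepsilon)}\quad\text{for every }M,\qquad\lim_{M\to\infty}\frac{N^*(M,\varepsilon)}{\log M}=\frac1{\psi(\varepsilon)}.$$
*If $m'\le m$, then $N^*(M,\varepsilon)=\infty$ for every $M\ge2$.*

The proof is in Appendix D. Center columns that are always acquired can be added without changing the result: condition on them in the upper bound and set them to zero in the lower bound.

**Discussion.** The weights in the loss of [KAH23] grow as the training sampling rate approaches the test rate, and their experiments then need more examples. Theorem 3 shows that the optimal worst-case guarantee does not deteriorate in this way. Since $\psi(\varepsilon)\ge\varepsilon/2$, one spare column gives excess risk $\varepsilon$ with $2\log M/\varepsilon$ examples, at every image size and acceleration factor. Full sampling does not improve the leading constant $1/\psi(\varepsilon)$.

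## 6 Conclusion

We determined the worst-case sample complexity of self-supervised Gaussian denoising and compressive sensing, including leading constants. A faint second exposure, or one additional k-space column, achieves the supervised value. For an individual denoising model, the cost of self-supervision can reach order $\sqrt n\log n$ and no more.

These results concern information, and they have limits. The optimal methods come from a minimax argument, may return networks outside the model, and are not known to be efficient. The hard distributions are artificial, and those for Theorem 1 have a growing dynamic range. The upper bounds apply to natural images, but the theorems do not predict the learning curve of a given network trained by gradient descent on a given dataset.

## A Proofs for the propositions in Section 2

*Proof of Proposition 1.* Let $\mathcal F=\{f_1,\dots,f_M\}$ and $N=\lfloor\log M/j(\varepsilon)\rfloor$. Draw a pair $(\pi,K)$, with $K\in\{1,\dots,M\}$, from any finitely supported prior. Then draw all images from $\pi$, and put $D_i=(z_1,\dots,z_i)$. The chain rule gives
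$$\sum_{i=0}^NI(K;z_{i+1}\mid D_i)\le\log M,$$
so the term with some index $i\le N$ is at most $j(\varepsilon)$.

The method $\mathbb E[x\mid y,D_i]$ has average risk $\kappa^{-1}\operatorname{mmse}(x\mid y,D_i)$. The average risk of $f_K$ is at least $\kappa^{-1}\operatorname{mmse}(x\mid y,D_i,K)$. The average excess risk is therefore at most $\mathbb EG_{D_i}$, where $G_{D_i}$ is the gain under the conditional law of $(K,x)$ given $D_i$. This conditional law is the same for the test image and for training image $i+1$. By Jensen's inequality,
$$j(\mathbb EG_{D_i})\le I(K;z_{i+1}\mid D_i)\le j(\varepsilon).$$
Thus every prior admits a method with average excess risk at most $\varepsilon$.

Choose a probability measure $\mu$ dominating all laws of $(D_N,y)$. Methods are $\mathcal K$-valued functions of $(D_N,y)$, and they form a weakly compact convex subset of $L^2(\mu)$. The average excess risk is affine in the prior. In the method it is convex and, by dominated convergence, norm continuous, hence weakly lower semicontinuous. Under these conditions the minimax theorem [Fan53] exchanges the minimum over methods with the supremum over priors. So one method works for all pairs $(\pi,k)$. ∎

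*Proof of Proposition 2.* Under the product law and given $O$, the variables $\Lambda_k=e^{\iota(\theta_k,O)}$ are i.i.d. with mean one. The joint law has density $M^{-1}\sum_k\Lambda_k$, so the distance equals $\frac12\mathbb E|M^{-1}\sum_k\Lambda_k-1|$. Split each $\Lambda_k$ according to whether it exceeds $Me^{-t}$, and center both parts given $O$. The large parts contribute at most $\mathbb E[\Lambda_1;\Lambda_1>Me^{-t}]=\mathbb P(\iota>\log M-t)$. By Cauchy–Schwarz, the small parts contribute at most $\frac12(M^{-1}\cdot Me^{-t})^{1/2}$. ∎

## B Proof of Theorem 1 in Section 3

Rescale so that $\sigma=1$, and write $J=J_\nu(\varepsilon)$. A subscript $v$ refers to the measurement $y_v=x+\gamma_v^{-1/2}g$. Put
$$G(v)=n^{-1}\big[\operatorname{mmse}_v(x\mid y)-\operatorname{mmse}_v(x\mid y,K)\big]\in[0,1/\gamma_v].$$
The I-MMSE identity [GSV05] states that the derivative of $I(x;x+\gamma^{-1/2}g)$ in $\gamma$ is half the mmse. Applying it with and without conditioning on $K$ gives
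$$I(K;y_\lambda)=\sqrt{n/2}\int_{-\sqrt{n/2}}^{\lambda}G(v)\,dv.\tag{1}$$

We need two lemmas, proved in Sections B.3 and B.4.

**Lemma 1.** *For every $V>0$ there is a sequence $\eta_n\to0$ with the following property. For every finite-valued $K$ and bounded $x\in\mathbb R^n$, there is a measurable $a:\mathbb R\to[0,1]$ such that*
$$\Big|G(v)-\int a(u)\phi(u-v)\,du\Big|\le\eta_n\quad\text{for all }|v|\le V.$$

**Lemma 2.** *Fix $u,v\in\mathbb R$ and let $L=n^2$. Draw $W$ independent uniform points from $[0,L]^n$, where*
$$\log(W/L^n)=-\tfrac n2\log(2\pi e)+u\sqrt{n/2}+O(1).$$
*If $x$ is uniform on these points, then $n^{-1}\operatorname{mmse}_v(x\mid y)$, averaged over the points, tends to $\Phi(u-v)$.*

We also need a dual expression for $J$. The function
$$\frac{w(u)}{\phi(u)}=\int e^{uv-v^2/2}\,\nu(\lambda>v)\,dv$$
is finite, positive and strictly convex, and it tends to infinity as $u\to-\infty$. Hence the sets $A_\beta=\{w<\beta\phi\}$ are intervals bounded on the left. Their Gaussian mass increases continuously from $0$ to $1$ with $\beta$. Choose $\beta>0$ so that this mass is $\varepsilon$. Every set $A$ of mass $\varepsilon$ satisfies $\int_Aw=\beta\varepsilon-\int_A(\beta\phi-w)$. Therefore $A_\beta$ is optimal, and
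$$0<J=\beta\varepsilon-\int(\beta\phi-w)_+.\tag{2}$$

### B.1 Upper bound

Fix $\delta\in(0,1)$ and a large $V$. Add noise to every example of quality above $V$, reducing its quality to $V$. The resulting laws are dominated. Put
$$w_{n,V}(u)=\int_{-V}^V\phi(u-v)\,\nu_n(\lambda>v)\,dv.$$
For any $(K,x)$, equation (1) and Lemma 1 give
$$\begin{aligned}\frac{I(K;z)}{\sqrt{n/2}}&\ge\int_{-V}^VG(v)\,\nu_n(\lambda>v)\,dv\ \ge\ \int a\,w_{n,V}-2V\eta_n\\&\ge\beta G(0)-\int(\beta\phi-w_{n,V})_+-(2V+\beta)\eta_n.\end{aligned}$$
As $n\to\infty$ and then $V\to\infty$, the last integral tends to $\int(\beta\phi-w)_+$ by dominated convergence. By (2), for a suitable $V$ and all large $n$,
$$I(K;z)\ge\sqrt{n/2}\,\big[(1-\delta)J+\beta(G(0)-\varepsilon)\big].$$
Proposition 1 now gives $N^*\le\log M/((1-\delta)\sqrt{n/2}\,J)$ for every $M$.

### B.2 Lower bound

Fix $\delta\in(0,1)$. Extend $A_\beta$ slightly to the left, and truncate it on the right if it is unbounded. This gives a bounded interval $[u_1,u_2]$ with
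$$\Phi(u_2)-\Phi(u_1)>\varepsilon,\qquad\int_{u_1}^{u_2}w\le(1+\delta)J.$$
We show that $N=\lfloor(1-\delta)\log M/(\sqrt{n/2}\,J)\rfloor$ examples are insufficient.

**One codebook.** A codebook $\mathcal C$ consists of $Q=\lceil e^{(u_2-u_1)\sqrt{n/2}}\rceil$ independent blocks, each drawn as in Lemma 2 with $u=u_1$. The whole codebook then satisfies the hypothesis of Lemma 2 with $u=u_2$. Choose a uniform block label $U$ and a uniform point $x$ in that block. The gain of $U$, averaged over $\mathcal C$, satisfies
$$\bar G(v)\to\Phi(u_2-v)-\Phi(u_1-v).$$
By (1) and $H(U)=\log Q$, for every quality $\lambda$ and every fixed $V$,
$$I(U;y_\lambda\mid\mathcal C)\le\log Q-\sqrt{n/2}\int_{-V}^V\bar G(v)\mathbf 1\{v>\lambda\}\,dv.$$
Average over $\nu_n$, let $n\to\infty$, and then let $V\to\infty$. Since $\int\phi(u-v)\nu(\lambda<v)\,dv=1-w(u)$, we obtain
$$I(U;z\mid\mathcal C)\le\sqrt{n/2}\,\Big(\int_{u_1}^{u_2}w+o(1)\Big).\tag{3}$$

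**The model.** Take $S\ge n(N+1)^2$ locations. At location $s$, place an independent codebook, shifted by $2Ls$ in the first pixel. Draw a table of independent uniform labels $\theta_k(s)$, for $k\le M$ and $s\le S$. Under $\pi_k$, choose $s$ uniformly and then choose $x$ uniformly from block $\theta_k(s)$ at that location.

The network $f_k$ finds the location $\hat s$ whose cube is closest to $y$. It returns the posterior mean for block $\theta_k(\hat s)$ there. A wrong location requires $|g_1|\ge L/2$, and the error is always at most $2|g_1|+2L\sqrt n$. This event therefore contributes $o(1)$ to the risk. For uniform $K$, averaging over the construction gives
$$\mathbb ER_{\pi_K}(f_K)\le\Phi(u_1)+o(1).\tag{4}$$

**Hiding the test label.** Give the method the table, all codebooks, and the locations $s_0,s_1,\dots,s_N$ of the test and training images. These locations are distinct with probability at least $1-1/n$. Condition on distinct locations.

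Apply Proposition 2 to the rows $(\theta_k(s_i))_{i=0}^N$. Let $O$ consist of the codebooks, the test label $\theta_K(s_0)$ and the training examples. Then
$$\iota=\log Q+\sum_{i=1}^N\iota_i,$$
where the $\iota_i$ are i.i.d. with mean $I(U;z\mid\mathcal C)$. They satisfy $\iota_i\le\log Q$ and $\mathbb P(\iota_i<-t)\le e^{-t}$, so $\mathbb E\iota_i^2\le\log^2Q+2=O(n)$. By (3) and $\sqrt n=o(\log M)$,
$$\mathbb E\iota\le(1-\delta^2+o(1))\log M,\qquad\operatorname{Var}\iota=O(Nn)=o(\log^2M).$$
Take $t=\frac12\delta^2\log M$. By Chebyshev's inequality, the true law is within total variation distance $\tau=o(1)$ of the product law.

Under the product law, the test label is uniform and independent of the table, codebooks and training examples. Generate the test pair from this label as before. By Lemma 2, every estimate then has risk at least $\Phi(u_2)-o(1)$.

To transfer this bound, project an estimate $\hat x$ onto the ball of radius $2\sqrt n$ about $y$, and call the result $\hat x'$. The loss
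$$\ell=\|\hat x'-x\|^2\,\mathbf 1\{\|y-x\|\le2\sqrt n\}$$
is at most $\min(\|\hat x-x\|^2,16n)$. Removing the indicator adds at most $\mathbb E[(2\sqrt n+\|g\|)^2;\|g\|>2\sqrt n]=o(n)$ to its mean. Hence, under the true law, every method satisfies
$$\mathbb ER_{\pi_K}(\hat f)\ge\Phi(u_2)-16\tau-o(1).\tag{5}$$
By (4) and (5), for some realization of the table and codebooks, even the Bayes method has average excess risk above $\varepsilon$. Thus $N^*>N$. Letting $\delta\to0$ in both bounds proves Theorem 1. ∎

### B.3 Proof of Lemma 1

**Side information with few values.** Let $\gamma\in[\frac12,2]$ and $y=x+\gamma^{-1/2}g$. Let $C$ be any random variable with at most $r$ values, possibly dependent on the noise. We first show that
$$0\le\operatorname{mmse}(x\mid y)-\operatorname{mmse}(x\mid y,C)=O(rn^{3/4}),\tag{6}$$
with an absolute implied constant.

Put $\Sigma=\operatorname{Cov}(x\mid y)$. The difference in (6) is the expected trace of $\operatorname{Cov}(\mathbb E[x\mid y,C]\mid y)$. This matrix has rank at most $r$ and is dominated by $\Sigma$. The difference is thus at most $r\,\mathbb E\|\Sigma\|_F$.

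The mmse is differentiable in $\gamma$, with derivative $-\mathbb E\|\Sigma\|_F^2$ [PP09]. Let $f$ be the posterior mean at $\gamma$. As the noise level varies, the error of this fixed $f$ lies above the mmse and touches it at $\gamma$. The two derivatives therefore agree there. Differentiating the Gaussian density gives
$$-\mathbb E\|\Sigma\|_F^2=\mathbb E\Big[\|f(y)-x\|^2\Big(\frac n{2\gamma}-\frac{\|y-x\|^2}2\Big)\Big].$$
The second factor has second moment $n/(2\gamma^2)$. Since $f(y)-x=(y-x)-\mathbb E[y-x\mid y]$, we also have $\mathbb E\|f(y)-x\|^4\le16\,\mathbb E\|y-x\|^4=O(n^2)$. Cauchy–Schwarz gives $\mathbb E\|\Sigma\|_F^2=O(n^{3/2})$, which proves (6).

**Revealing the effective quality.** Define
$$T=\frac{n-\|y-x\|^2}{\sqrt{2n}},$$
and let $P_v$ be the law of $(K,x,y_v)$. Under $P_v$, the law of $T$ does not depend on the law of $(K,x)$. It converges to $\mathcal N(v,1)$, uniformly for $|v|\le V$. Moreover, $dP_v/dP_0$ is exactly proportional to $e^{vT}$.

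Fix $H>V$ and partition $[-H,H]$ into finitely many cells of length at most $h$. Let $C$ record the cell containing $T$, with one extra value for $|T|>H$. Apply (6) to $x$, and to $x$ given each value of $K$. This yields
$$G(v)=\sum_cP_v(C=c)\,[e_v(c)-e'_v(c)]+o(1),$$
where $ne_v(c)$ and $ne'_v(c)$ are the mmse without and with $K$ under $P_v(\cdot\mid C=c)$.

Using $y$ as an estimate shows that the extra value contributes at most
$$n^{-1}\mathbb E_v[\|y-x\|^2;|T|>H]=O\big(\Phi(V-H)^{1/2}\big)+o(1).$$
For each cell, the same estimate gives $0\le e'_0(c)\le e_0(c)\le1+H\sqrt{2/n}$.

Conditional on a cell, the density ratio of $P_v$ and $P_0$ lies in $[e^{-Vh},e^{Vh}]$. An mmse is an infimum of expectations of nonnegative losses. Hence $e_v(c)$ and $e'_v(c)$ are within these factors of $e_0(c)$ and $e'_0(c)$.

Set $a(u)=\min\{1,e_0(c)-e'_0(c)\}$ on cell $c$, and $a=0$ outside $[-H,H]$. Uniformly in $(K,x)$ and $|v|\le V$, the error in the lemma is
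$$O(e^{Vh}-1)+O\big(\Phi(V-H)^{1/2}\big)+o(1).$$
Letting $h\to0$ and $H\to\infty$ sufficiently slowly completes the proof. ∎

### B.4 Proof of Lemma 2

Write $\gamma=\gamma_v$. Let $c_i$ be the points, $r_i=\|c_i-y\|$, and $p_i\propto e^{-\gamma r_i^2/2}$ their posterior probabilities. Let $r$ and $p$ be these quantities for the true point, so that $r^2=n-T\sqrt{2n}$. Let $\mathcal E$ be the event that the ball of radius $2\sqrt n$ about $y$ lies in the cube. Since $L=n^2$, we have $\mathbb P(\mathcal E)\to1$.

Given $(x,y)$, the other points are independent and uniform. Uniformly for $T$ in a bounded set,
$$\mathbb E[1/p-1\mid x,y]\le\frac W{L^n}\Big(\frac{2\pi}\gamma\Big)^{n/2}e^{\gamma r^2/2}=e^{(u-T)\sqrt{n/2}+O(1)}.$$
On $\mathcal E$, the number of other points within distance $r$ of $y$ is binomial with mean
$$\frac{W-1}{L^n}\cdot\frac{(\pi r^2)^{n/2}}{\Gamma(n/2+1)}=e^{(u-T)\sqrt{n/2}+O(\log n)}.$$
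Each of these points has posterior probability at least $p$. Since $T$ converges in law to $\mathcal N(v,1)$, the two displays show that $p-\mathbf 1\{T>u\}\to0$ in probability. Thus $\mathbb Ep\to\Phi(v-u)$.

By orthogonality, the averaged mmse equals
$$\mathbb Er^2-\mathbb E\Big\|\sum_ip_i(c_i-y)\Big\|^2.$$
Replace the sum by $\xi=\mathbf 1_{\mathcal E}\sum_{i:\,r_i\le2\sqrt n}p_i(c_i-y)$. By Jensen's inequality, the discarded part has second moment at most $\mathbb E[r^2;\mathcal E^c\text{ or }r>2\sqrt n]=o(n)$.

On $\mathcal E$, reflect any one point of the ball through $y$. This preserves the joint density of $y$ and the points, and it preserves every $p_i$. The cross terms in $\mathbb E\|\xi\|^2$ therefore vanish, so
$$\mathbb E\|\xi\|^2=\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{i:\,r_i\le2\sqrt n}p_i^2r_i^2\Big]=\mathbb E[pr^2;\mathcal E,\ r\le2\sqrt n]=n\,\mathbb Ep+o(n).$$
Since $\mathbb Er^2=n+o(n)$, the normalized mmse tends to $1-\Phi(v-u)=\Phi(u-v)$. ∎

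## C Proof of Theorem 2 in Section 4

Again let $\sigma=1$.

### C.1 Proof of part (a)

Round each pixel toward zero to a multiple of $\Delta=1/(nB^2)$, and let $\tilde\pi$ be the rounded version of $\pi$. Rounding changes the law of $y$ by at most $\Delta\sqrt n/2$ in total variation. Hence every network satisfies
$$|R_\pi(f)-R_{\tilde\pi}(f)|\le2B^2\Delta\sqrt n+4B\Delta\le6/\sqrt n.$$
Take a deterministic supervised method that attains excess risk $\varepsilon$ with $N=N_{\rm sup}(\mathcal F,\varepsilon)$ examples. Let $\mathcal F'$ consist of its outputs on all datasets of $N$ rounded images. Then $\log|\mathcal F'|\le3Nn\log(nB)$ for $n\ge2$. The guarantee of this method under $\tilde\pi$ gives
$$\min_{\mathcal F'}R_\pi\le\inf_{\mathcal F}R_\pi+\varepsilon+12/\sqrt n.$$
Apply the upper bound of Theorem 1 to $\mathcal F'$, with single noisy images and accuracy $\delta/2$. ∎

### C.2 Proof of part (b)

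Write $x=(x',x'')\in\mathbb R^m\times\mathbb R^m$ with $m=n/2$, and split $y$ likewise. Put $d=m/4$ and $M=\lfloor m^{m/100}\rfloor$.

**The distributions.** For the first half, use the construction of Section B.2 in dimension $m$, with $[u_1,u_2]=[-1,1]$ and $S=m^3$. Call its networks $f'_k$. Independently draw uniformly random matrices $E_1,\dots,E_M\in\mathbb R^{m\times d}$ with orthonormal columns, and put $P_k=E_kE_k^\top$. Under $\pi_k$, the second half is $x''=m^{-1/8}E_kb$, for an independent uniform $b\in\{\pm1\}^d$. Thus $\|x''\|^2=m^{3/4}/4$, and all pixels lie in $[-n^5,n^5]$.

**The model.** Say that $y''$ *passes test $k$* if
$$\|P_ky''\|^2\ge d+m^{3/4}/8,\qquad\|(I-P_k)y''\|^2\le m-d+m^{5/8}.$$
Say that $k$ *fits* $x$ if
$$\|P_kx''\|^2\ge m^{3/4}/16,\qquad\|(I-P_k)x''\|^2\le2m^{5/8}.$$
For a projection $P$ of rank $\ell$, the variable $\|Py''\|^2$ has mean $\ell+\|Px''\|^2$ and variance $2\ell+4\|Px''\|^2$. By Chebyshev's inequality, test $k$ passes with probability $1-o(1)$ under $\pi_k$. It passes with probability $O(m^{-1/4})$, uniformly over all $x$ that $k$ does not fit.

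The model consists of $f_0,f_1,\dots,f_M$. Every network outputs zero on the second half. On the first half, $f_0$ returns $y'$, and so does $f_k$ when test $k$ fails. When the test passes, $f_k$ returns $f'_k(y')$, projected onto the ball of radius $2\sqrt m$ about $y'$. All outputs are then clipped to the cube. At every image, the risks of any two networks differ by at most $9$.

**At most one index fits.** If $k$ fits $x$, then $x''/\|x''\|$ is within $r=6m^{-1/16}$ of the range of $P_k$. Fix an $r$-net of the unit ball of this range, of size at most $(3/r)^d$. If $l\ne k$ also fits $x$, then some net point of norm at least $\frac12$ is within $3r$ of the range of $P_l$.

The squared distance from a fixed unit vector to that random range has the $\mathrm{Beta}(\frac{m-d}2,\frac d2)$ law. So the distance is at most $t$ with probability at most $2^mt^{m-d}$. The probability that two indices fit a common image is therefore at most
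$$M^2(3/r)^d\,2^m(6r)^{m-d}\le e^{O(m)}m^{m/50-m/32}=o(1).$$
Call a realization of the construction *separated* if this does not happen.

**Supervised training.** Consider a separated realization and any $\pi$ on the cube. List $f_0$ together with the networks whose indices fit one of the first $N_1$ clean images. The list has at most $N_1+1$ members. Compute their risks at $N_2$ further clean images, and select the network with the smallest average.

Let $p_k$ be the probability under $\pi$ that $k$ fits $x$. The noises in the two halves are independent, so
$$R_\pi(f_k)\ge R_\pi(f_0)-p_k-O(m^{-1/4}).$$
Suppose the best network is $f_k$ with $k\ge1$. If $p_k\le\varepsilon/4$, then $f_0$ is within $\varepsilon/2$ of it for large $n$. Otherwise $f_k$ is listed, except with probability $e^{-\varepsilon N_1/4}$. By Hoeffding's inequality, selection loses $O(\sqrt{\log(N_1+2)/N_2})$ in expectation. Thus $O(\varepsilon^{-2}\log(1/\varepsilon))$ examples suffice.

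**Noise2noise training.** A pair is equivalent to one image with noise variance $s=\sigma_e^2/(1+\sigma_e^2)$. Let $N=\lfloor c'\sqrt m\log m\rfloor$, and repeat the hiding argument of Section B.2. Now include $E_k$ in row $k$, and include in $O$ the second halves of all training and test measurements.

For $\alpha=m^{-1/8}$, the inequality $D_{\rm KL}\le\log(1+\chi^2)$ gives
$$D_{\rm KL}\big(\tfrac12\mathcal N(\alpha,s)+\tfrac12\mathcal N(-\alpha,s)\,\big\|\,\mathcal N(0,s)\big)\le\log\cosh(\alpha^2/s)\le\frac{\alpha^4}{2s^2}.$$
Given $E_K$, each observed second half is thus within divergence $d\alpha^4/(2s^2)=O(\sqrt m)$ of pure noise. Each label has entropy $\log Q=O(\sqrt m)$. Consequently $\mathbb E\iota=O((N+1)\sqrt m)$.

Since $\mathbb E\iota_+\le\mathbb E\iota+1$, Markov's inequality and Proposition 2 with $t=\frac12\log M$ give
$$\tau\le\frac{2(\mathbb E\iota+1)}{\log M}+o(1)\le\frac1{200}$$
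for a sufficiently small $c'$.

Under the product law, the test label is also independent of the observed second halves. By (5), every method therefore has first-half risk at least $\Phi(1)-0.08-o(1)$ per pixel. The network $f_K$ has first-half risk at most $\Phi(-1)+o(1)$ and second-half risk $o(1)$. Averaged over the construction, the Bayes excess risk is at least
$$\tfrac12\big(\Phi(1)-\Phi(-1)-0.08\big)-o(1)>0.3$$
for large $n$. It is at most one for every realization, and separation has probability $1-o(1)$. Hence some separated realization has Bayes excess risk above $\frac14$. ∎

## D Proof of Theorem 3 in Section 5

### D.1 Upper bound

We use the following inequality, a form of Holevo's bound for the Bloch ball. Section D.3 gives an elementary proof.

**Lemma 3.** *If $\xi$ takes finitely many values in a Euclidean unit ball, then*
$$I(K;\xi)\ge\psi\big(\mathbb E\|\mathbb E[\xi\mid K]-\mathbb E\xi\|^2\big).$$

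Let $\Omega$ be the test mask, and let $l$ be uniform outside it. The gain is
$$G=\mathbb E\big\|\mathbb E[x_l\mid x_\Omega,\Omega,l,K]-\mathbb E[x_l\mid x_\Omega,\Omega,l]\big\|^2.$$
If $m'>m$, then $(\Omega,l,x_\Omega,x_l)$ can be simulated from a training example. Data processing and the chain rule give
$$I(K;z)\ge I(K;x_l\mid x_\Omega,\Omega,l)\ge\psi(G),$$
where the last step uses Lemma 3 and the convexity of $\psi$. Proposition 1 gives the upper bound.

### D.2 Lower bounds

**One image.** Fix $a\in(\varepsilon,1]$, a small $\eta>0$, and a unit vector $e$. Given a label $U\in\{\pm1\}$ and a location $s\le S$, generate an image as follows.

1. Draw $V\in\{\pm1\}$ with $\mathbb E[V\mid U]=\sqrt a\,U$, and independent uniform signs $b_1,\dots,b_n$.
2. For each $m$-set $\Omega$ and each $l\notin\Omega$, independently draw uniform signs $(r_{\Omega,l,i})_{i\in\Omega}$ subject to $\prod_{i\in\Omega}r_{\Omega,l,i}=b_lV$.
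3. Set $x_i=b_i(1-t_i)e$, where $t_i\in[0,\eta]$ injectively encodes $s$ and all signs $r_{\Omega,l,i}$ with last index $i$.

Let $U$ be uniform. The image depends on $U$ only through $V$, and $I(U;V)=\psi(a)$.

A test measurement with mask $\Omega$ contains the complete group of signs for each pair $(\Omega,l)$. Of every other group it contains a proper subset, which is independent noise. Apart from $s$, the measurement is thus equivalent to
$$\big((b_i)_{i\in\Omega},\ (b_lV)_{l\notin\Omega}\big).$$
This vector is uniform and independent of $(U,V)$.

Without knowledge of $U$, each missing sign has conditional mean zero, so every estimate has risk at least $(1-\eta)^2$. With knowledge of $U$, copy the observed columns and estimate column $l$ by $\sqrt a\,U(b_lV)e$. This has risk at most $(\sqrt{1-a}+\eta)^2$. Choose $\eta$ so that the first bound exceeds the second by more than $\varepsilon$.

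**The case $m'\le m$.** Use one location and two distributions, with $U=1$ and $U=-1$. Let the model consist of the two corresponding estimators. Training examples have the same law under both distributions. The average excess risk therefore exceeds $\varepsilon$ for every $N$.

**The case $m'>m$.** It suffices to treat fully sampled training data. Let $N=\lfloor(1-\delta)\log M/\psi(a)\rfloor$ and $S=(N+1)^3$. Draw independent uniform signs $\theta_k(s)$. Under $\pi_k$, choose $s$ uniformly and generate an image with $U=\theta_k(s)$. The network $f_k$ reads $s$ from an observed column and applies the estimator above with this label.

As $M\to\infty$, the $N+1$ locations are distinct with probability $1-o(1)$. Condition on them, and apply Proposition 2 with $O=(U_0,V_1,\dots,V_N)$, where index $0$ refers to the test image. All images can be generated from $O$ and the locations.

Here $\iota$ is $\log2$ plus a sum of $N$ bounded i.i.d. variables of mean $\psi(a)$. With $t=\frac12\delta\log M$, the total variation bound tends to zero. Under the product law, the test label is independent of the table and the training images. The loss per missing column is at most $4$, so the bound $(1-\eta)^2$ transfers to the true law up to $o(1)$.

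For some table, every method therefore has average excess risk above $\varepsilon$, and $N^*>N$. Letting $\delta\to0$ and $a\downarrow\varepsilon$ completes the proof. ∎

### D.3 Proof of Lemma 3

We may assume that $\xi$ takes at least two values. Put $\Psi(\mu)=\psi(\|\mu\|^2)$. The power series of $\psi$ shows that $\nabla^2\Psi(\mu)\preceq I/(1-\|\mu\|^2)$ for $\|\mu\|<1$.

Let $P$ be a strictly positive distribution on the values of $\xi$, with mean $\mu_P$. Let $\Delta$ be a signed measure of total mass zero on these values. By Cauchy–Schwarz,
$$\Big\|\sum_\xi\Delta(\xi)\,\xi\Big\|^2=\Big\|\sum_\xi\Delta(\xi)(\xi-\mu_P)\Big\|^2\le(1-\|\mu_P\|^2)\sum_\xi\frac{\Delta(\xi)^2}{P(\xi)}.$$
The last sum is the second derivative of the negative entropy $-H(P)$ in direction $\Delta$. Hence $P\mapsto-H(P)-\Psi(\mu_P)$ is convex, and by continuity this holds on the whole simplex.

Write $\mu=\mathbb E\xi$, $\mu_K=\mathbb E[\xi\mid K]$ and $a=\mathbb E\|\mu_K-\mu\|^2$. Jensen's inequality, followed by the convexity of $\psi$ and $\psi(0)=0$, gives
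$$I(K;\xi)\ge\mathbb E\Psi(\mu_K)-\Psi(\mu)\ge\psi(\|\mu\|^2+a)-\psi(\|\mu\|^2)\ge\psi(a).\qquad∎$$
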